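# A Weak Duality Proof of Termination for Bertsekas' Assignment Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the 1979 assignment algorithm of Bertsekas terminates at an optimal assignment. The assumptions are the original ones: integer data, a feasible problem with at least two links per source, and a dual feasible start. One price increment that the original leaves undefined on some sparse problems may be any positive integer. The proof consists of one application of weak duality. It bounds the number of iterations by $N(G+2)$, where $N$ is the number of sources and $G$ is the initial duality gap. We also derive operation counts for the pure algorithm. For dense problems we prove the $O(N^3)$ bound for its combination with the Hungarian method when the switching counter is advanced once per excess long iteration. An example shows that this bound fails when long iterations advance the counter only once per cycle.

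## 1. Introduction

In the assignment algorithm of Bertsekas [1], an unassigned source may take a sink away from another source and raise some prices. Such an iteration need not enlarge the assignment or lower the dual cost, so the progress measures of the Hungarian method do not apply. The main result of [1], Proposition 1, is that the algorithm nevertheless terminates at an optimal assignment whenever the problem is feasible.

We know of two approaches to results of this type on general graphs. The proof in [1] supposes that the run is infinite and forms the sets of sources and sinks whose dual variables diverge. It compares their sizes and their neighborhoods, and obtains a violation of Hall's condition. This argument also serves for the auction algorithm [2], and it gives no bound on the number of iterations. The second approach, used for auction algorithms in [3] and [4], finds an alternating path to an unassigned sink and adds up price inequalities along it. Complete graphs are easier, because a single link can serve as the path.

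Our aim here is to show that neither device is needed. Weak duality, which is required in any case to show that the final assignment is optimal, also gives termination. The dual cost has always fallen by at least the amount that the currently unassigned sources have lost, and it cannot fall by more than the initial gap. In every iteration other than an augmentation, the chosen unassigned source loses at least one unit. That is the entire argument, and it yields an explicit bound.

The inequality involved has close precedents, and we do not claim it as a new idea. Gabow and Tarjan [5], Orlin and Ahuja [6], and Goldberg and Kennedy [7] bound the dual changes at unassigned nodes by comparison with a complete assignment. They do so to show that few nodes remain unassigned late in a scaling phase. Our contribution is the observation that one such inequality suffices for the termination theorem of [1], provided each iteration is charged to the source that starts it. We have not seen the theorem proved in this way.

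Section 2 contains the algorithm and the complete proof, including the invariants that [1] lists without verification. Sections 3 and 4 deal with the complexity estimates of [1] and are not needed for termination.

## 2. The Pure Form of the Algorithm and Its Termination

Let $S$ be a set of $N$ sources, $T$ a set of $N$ sinks, and $L\subset S\times T$ a set of links with weights $a_{ij}$. An *assignment* is a set of links with no end in common. It is *complete* if it has $N$ links. The problem is to find a complete assignment of largest total weight, and we denote that weight by $V$. The assumptions, as in [1], are:

a) A complete assignment exists.

b) The weights are integers in $[0,R]$, where $R\ge 1$.

c) Every source has two or more links.

Each source carries a dual variable $m_i$, and each sink carries a price $p_j$. The *slack* of a link is $m_i+p_j-a_{ij}$. A link is *tight* if its slack is zero, and $(m,p)$ is *feasible* if no slack is negative. For every complete assignment $Y$, the dual cost satisfies

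$$
D(m,p):=\sum_{i\in S}m_i+\sum_{j\in T}p_j=\sum_{(i,j)\in Y}(m_i+p_j). \tag{1}
$$

Hence, if $(m,p)$ is feasible, then $D(m,p)\ge V$ and every complete assignment of tight links is optimal. This is weak duality.

The algorithm starts from an integer feasible pair $(m^0,p^0)$ and the empty assignment $X$. Its *initial gap* is $G=D(m^0,p^0)-V$. The following iteration is repeated until $X$ is complete, with all choices arbitrary.

**Iteration of the Algorithm**

*Step 1 (Choice).* Choose an unassigned source $\bar i$ and a sink $\bar j$ that maximizes the profit margin $a_{\bar ij}-p_j$ over the links of $\bar i$. Set $m_{\bar i}$ equal to this maximum. If $\bar j$ is unassigned and is not the only maximizer, add $(\bar i,\bar j)$ to $X$ and end the iteration.

*Step 2 (Labeling).* Label $\bar i$. A sink is *reached* when it is joined by a tight link to a labeled source. Process the reached sinks $j\ne\bar j$ one at a time.

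- If $j$ is assigned, label the source assigned to it.
- If $j$ is unassigned, trace the labels back to obtain an alternating path of tight links from $\bar i$ to $j$. Exchange the links of this path that are in $X$ for those that are not, and end the iteration.

When no reached sink is left to process, go to Step 3.

*Step 3 (Price rise).* Let $I$ be the set of labeled sources and $J$ the set of reached sinks. Assign $\bar i$ to $\bar j$, making the former holder of $\bar j$, if any, unassigned. Let $\delta$ be the smallest slack of a link from $I$ to $T\setminus J$. Subtract $\delta$ from $m_i$ for $i\in I$, and add $\delta$ to $p_j$ for $j\in J$.

An iteration that ends in Step 1 or Step 2 is called an *augmentation*. It enlarges $X$ by one link.

This is the algorithm of [1] with its two cases written together. If $\bar j$ is the only maximizer, then $I=\{\bar i\}$, $J=\{\bar j\}$, and $\delta$ is the difference between the best and second best margins. This situation and the exit in Step 1 make up Case 1 of [1]. The remaining situation is Case 2, where the reached sinks are those with $\pi_j=0$ in the notation of [1].

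One convention is needed. If no link goes from $I$ to $T\setminus J$, the rule in [1] gives no finite $\delta$, and we allow any positive integer. The following example shows that this can happen.

**Example 1:** Link source 1 to sinks 1 and 3, and link sources 2 and 3 to sinks 1 and 2. Give weight 1 to the links at sink 1 and weight 0 to the others. From zero prices, source 1 takes sink 1 at price 1, and source 2 then takes sink 2. If source 3 now chooses $\bar j=1$, then $I=\{2,3\}$ and $J=\{1,2\}$, and no link goes from $I$ to $T\setminus J$.

The algorithm has three elementary properties.

(a) The pair $(m,p)$ stays integer and feasible, and the links of $X$ stay tight.

(b) An assigned sink stays assigned, and an unassigned sink has its initial price.

(c) No $m_i$ ever increases and no price ever decreases. Step 3 lowers $m_i$ by at least 1 for every $i\in I$, including $\bar i$.

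We check these by induction. Step 1 moves $m_{\bar i}$ to its least feasible value, which makes $(\bar i,\bar j)$ tight and affects no link of $X$. An augmentation brings only tight links into $X$ and releases no sink. In Step 3 the new $X$ matches $I$ onto $J$: it pairs $\bar i$ with $\bar j$, and every other reached sink with the source labeled from it. Thus only assigned sinks rise in price, and no link of $X$ changes its slack. The only slacks that fall are on links from $I$ to $T\setminus J$. None of these links is tight, so $\delta$ is a positive integer, and by the choice of $\delta$ their slacks stay nonnegative.

**Proposition 1:** Under assumptions a)–c), from any integer feasible start, the algorithm stops after at most $N(G+2)$ iterations, and its final assignment is optimal.

**Proof:** Let $U$ be the set of unassigned sources at the start of some iteration. In the difference $D(m^0,p^0)-D(m,p)$, group together the two ends of each link of $X$. By (a), such a link contributes $m_i^0+p_j^0-a_{ij}\ge0$. By (b), an unassigned sink contributes nothing. Since $D(m,p)\ge V$, we get

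$$
\sum_{i\in U}(m_i^0-m_i)\;\le\;D(m^0,p^0)-D(m,p)\;\le\;G. \tag{2}
$$

By (c), the terms on the left are nonnegative, so a source can be chosen only while $m_i^0-m_i\le G$. Also by (c), each iteration that chooses it and reaches Step 3 raises $m_i^0-m_i$ by at least 1. Hence there are at most $G+1$ such iterations per source. The other iterations are augmentations, of which there are at most $N$. The final assignment is complete and tight, so it is optimal by (1). Q.E.D.

## 3. Complexity of the Pure Form

We count arithmetic operations and comparisons at unit cost. An iteration scans the links of each labeled source, with $\bar i$ always counted as labeled. If lists are kept of the nodes met in the scans, its cost is proportional to the number of links scanned. A problem is *dense* if $L=S\times T$.

Part (i) below contains the estimate $O(N^3)+O(RN^2)$ of [1], where the spread of the initial prices is assumed to be $O(R)$. Its proof uses the same idea as in [1], applied to sources instead of sinks. Part (ii) has no counterpart in [1].

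**Proposition 2:** Let the assumptions of Proposition 1 hold.

(i) On a dense problem the algorithm takes $O(N^3+(R+B)N^2)$ operations, where $B=\max_j p_j^0-\min_j p_j^0$.

(ii) On any problem it takes $O((N+G)|L|)$ operations. For the start $m_i^0=R$, $p_j^0=0$, this is $O(NR|L|)$.

**Proof:** At most $N$ iterations enlarge $X$, and together they cost $O(N|L|)$. All other iterations reach Step 3. It suffices to show that a given source $i$ belongs to $I$ in at most $R+B$ of them in case (i), and at most $G+1$ of them in case (ii).

(i) Before the price rise, $i$ has a tight link, so $m_i\le R-\min_jp_j^0$. After it, some sink is still unassigned and is linked to $i$, so $m_i\ge-\max_jp_j^0$ by (a) and (b). By (c), $m_i$ can fall within this range at most $R+B$ times.

(ii) Just before Step 3, the labels trace an alternating path of tight links from $\bar i$ to $i$. Exchanging its links would give a tight assignment that has the same assigned sinks and leaves $i$ unassigned. The derivation of (2) applies to that assignment, so $m_i^0-m_i\le G$. By (c), $i$ lies in $I$ at most $G+1$ times. For the stated start, $G\le NR$. Q.E.D.

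## 4. Combinations with the Hungarian Method

To remove the dependence on $R$ for dense problems, [1] switches to the Hungarian method when progress is slow. It states an $O(N^3)$ bound for the combination and omits the proof.

The combined method starts from $m_i^0=R$, $p_j^0=0$ and works in *cycles*. In a cycle, the sources that were unassigned at its start are chosen once each, in order. After the first cycle, the price of each unassigned sink $j$ is reset to $\max\{a_{ij}-m_i: i\text{ assigned}\}$. To preserve (a), we then recompute $m_i$ for the unassigned sources as in Step 1. This costs $O(N^2)$ and changes no later choice of the pure algorithm.

Fix positive integers $c_1,c_2$ and a threshold $\theta$. The values used in [1] are $4$, $10$ and $0.1N$. Call an iteration *long* if it reaches Step 3 with more than $c_2$ labeled sources. A counter, initially zero, is advanced after each cycle that fails to enlarge $X$. It is also advanced on account of long iterations, in one of two ways:

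- **Rule A:** once for every long iteration after the first $c_1$ in a cycle.
- **Rule B:** once for every cycle with more than $c_1$ long iterations.

As soon as the counter exceeds $\theta$, the Hungarian method takes over. We use the standard fact that, on a dense problem, this method extends a feasible pair and a tight assignment to an optimal solution in $O(N^3)$ operations (see [8]). It makes at most $N$ augmentations, each preceded by $O(N)$ scans and dual changes of cost $O(N)$.

Rule B is the more literal reading of the report [1]. We prove the bound for Rule A and then show that it is false for Rule B.

**Proposition 3:** On dense problems satisfying a)–c), with $c_1,c_2$ fixed and $\theta=O(N)$, the combined method with Rule A finds an optimal assignment in $O(N^3)$ operations.

**Proof:** Before the switch, at most $N$ cycles enlarge $X$, and at most $\theta+1$ completed cycles fail to do so. Thus there are $O(N)$ cycles and $O(N^2)$ iterations. At most $c_1$ long iterations per cycle go uncounted, and at most $\theta+1$ are counted in all. So the long iterations and the augmentations together number $O(N)$, and each costs $O(N^2)$. Every other iteration costs $O(N)$. By (a), either the method stops at an optimal assignment, or the Hungarian method receives a feasible pair and a tight assignment and finishes in $O(N^3)$ further operations. Q.E.D.

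**Example 2:** With Rule B and $\theta=0.1N$, the method can take $\Omega(N^4)$ operations. Let $n\ge3$, $N=4n+1$ and $H=2n^2$. The sources, in order, are

$$b,\quad q_1,\dots,q_n,\quad u_1,v_1,w_1,\ \dots,\ u_n,v_n,w_n .$$

The sinks, in order, are $x_1,y_1,\dots,x_n,y_n,z_1,\dots,z_n,e$, followed by $n$ more. We always take $\bar j$ to be the first maximizer. Link $(b,e)$ has weight 1, and every link $(q_h,z_l)$ has weight $H$. For $g=1,\dots,n$ we use the weights below. All remaining weights are zero.

| | $x_g$ | $y_g$ | $z_1$ |
|---|---|---|---|
| $u_g$ | $H$ | $H+n-1$ | $0$ |
| $v_g$ | $H$ | $H$ | $0$ |
| $w_g$ | $H+1$ | $H$ | $H+1-n+g$ |

In the first cycle, $b$ takes $e$ with $m_b=0$, and the sources $q_h$ take the sinks $z_l$ at price zero. For each $g$, source $u_g$ takes $y_g$ and source $v_g$ takes $x_g$, both at price $n-1$, and then $w_g$ is chosen. We claim that $w_g$ is chosen in cycle $4t+1$, for $t=0,\dots,n$ (or until the switch), in the following state:

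- Sinks $x_g$ and $y_g$ are held by $v_g$ and $u_g$, and both have price $(t+1)n-1$.
- All the $z_l$ have price $tn+g-1$.

In this state $w_g$ is tied between $x_g$ and $z_1$, and its margin at $y_g$ is one less. So $\bar j=x_g$, all the $q_h$ are labeled, and $\delta=1$. The prices of $x_g$ and of all the $z_l$ rise by 1, and $v_g$ is displaced. In the next three cycles:

1. $v_g$ takes $y_g$ and raises its price by 1.
2. $u_g$ takes $y_g$ back and raises its price by $n-1$.
3. $v_g$ takes $x_g$, raises its price by $n-1$, and displaces $w_g$.

This establishes the claim for $t+1$. The zero weights do not interfere. Prices stay in $[0,n(n+1)]$, so the sources other than $b$ have positive margins on all their links of nonzero weight. The reset after the first cycle changes no price, because the least $m_i$ of an assigned source is $m_b=0$.

Under Rule B the counter gains at most 2 per cycle, so at least $\lfloor N/20\rfloor$ cycles precede the switch. Every fourth cycle has $n$ iterations that each scan $n+1$ sources, at $N$ links per source. The total is $\Omega(N^4)$.

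## References

[1] D. P. Bertsekas, "A New Algorithm for the Assignment Problem," Report LIDS-R-945, M.I.T., 1979. Revised version in *Mathematical Programming*, Vol. 21, 1981, pp. 152–171. Our comparisons are with the report.

[2] D. P. Bertsekas, *Network Optimization: Continuous and Discrete Models*, Athena Scientific, 1998, Chapter 7.

[3] D. P. Bertsekas and J. Eckstein, "Dual Coordinate Step Methods for Linear Network Flow Problems," *Mathematical Programming*, Vol. 42, 1988, pp. 203–243.

[4] M. Khosla and A. Anand, "Revisiting the Auction Algorithm for Weighted Bipartite Perfect Matchings," arXiv:2101.07155, 2021.

[5] H. N. Gabow and R. E. Tarjan, "Faster Scaling Algorithms for Network Problems," *SIAM Journal on Computing*, Vol. 18, 1989, pp. 1013–1036.

[6] J. B. Orlin and R. K. Ahuja, "New Scaling Algorithms for the Assignment and Minimum Mean Cycle Problems," *Mathematical Programming*, Vol. 54, 1992, pp. 41–56.

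[7] A. V. Goldberg and R. Kennedy, "Global Price Updates Help," *SIAM Journal on Discrete Mathematics*, Vol. 10, 1997, pp. 551–572.

[8] E. Lawler, *Combinatorial Optimization: Networks and Matroids*, Holt, Rinehart and Winston, 1976, Chapter 5.
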